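# Error Bounds for Gap Functions of Monotone Affine Vector Variational Inequalities on Polytopes via the Defect of Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** Under strong monotonicity, the gap function of a vector variational inequality dominates a multiple of the squared distance to the solution set. In this paper, we measure how this order 2 deteriorates when strong monotonicity fails in a few directions. We consider $n$ monotone affine criteria on a polytope, each strongly monotone along a subspace of codimension at most $k$, and denote the worst-case order by $\kappa(n,k)$. Examples on boxes show that $\kappa(n,k)\ge 2(1+k+\dots+k^{n-1})$ for $k\ne2$, and that $\kappa(n,2)$ grows at least exponentially in $n$. We then prove that $\kappa(n,1)=2n$, that $\kappa(2,k)=2k+2$, and that $\kappa(n,k)\le C_nk^{n-1}$ for $k\ge1$. These orders do not depend on the dimension of the space or on the number of constraints.

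**Keywords** Vector variational inequalities · Strong monotonicity · Scalarization · Gap functions · Hölder error bounds

## 1 Introduction

Vector variational inequalities (VVI) go back to Giannessi [1]. A gap function turns such a problem into the minimization of a nonnegative function, and an error bound limits how far a point with a small gap can be from the solutions. Gap functions for set-valued VVI were constructed by Yang and Yao [2] and, through scalarization, by Konnov [3].

Li and Mastroeni [4, Theorem 4.1] proved that the square root of the gap function has a global error bound if solutions exist and the union of the criteria is strongly monotone. The error bounds in [5–7] also use strong monotonicity or strong convexity, and linear objectives are treated in [8]. For a single monotone affine mapping, a square-root bound needs no strong monotonicity; see Mangasarian and Shiau [9] for complementarity problems. For several affine mappings, effective Łojasiewicz inequalities such as [10] give Hölder bounds, but their exponents deteriorate with the number of variables.

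Throughout, $K\subset\mathbb R^N$ is a nonempty polytope and $T_j(x)=A_jx+b_j$, $j=1,\dots,n$, are monotone. Thus the matrices $M_j=(A_j+A_j^\top)/2$ are positive semidefinite. We study the following problem.

*Vector Variational Inequality (VVI):* Find $x^*\in K$ such that
$$
(\langle T_1(x^*),y-x^*\rangle,\dots,\langle T_n(x^*),y-x^*\rangle)\notin-\operatorname{int}\mathbb R^n_+,\quad\text{for all }y\in K.
$$

For these data the strong and weak problems of [4] coincide. We denote the solution set by $S$. The gap function of [4] becomes
$$
\varphi_T(x)=\max_{y\in K}\min_{1\le j\le n}\langle T_j(x),x-y\rangle .
$$
Some restriction on the mappings is needed once strong monotonicity is dropped. For example, the monotone mapping $e^{-1/x}$ on $[0,1]$, extended by zero at the origin, admits no Hölder error bound.

Our aim is to determine how far the strong monotonicity in [4] can be relaxed in this setting. Suppose that $\dim\ker M_j\le k$ for every $j$. Let $\kappa(n,k)$ be the worst-case order $q$ in the estimate $d(x,S)^q\le C\varphi_T(x)$, where $C$ may depend on the data. With $F_1=F_2=1,F_3=2,\dots$ denoting the Fibonacci numbers, we obtain the following values and bounds.

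| Defect | Worst-case order $\kappa(n,k)$ |
|---|---|
| $k=0$ | exactly $2$ |
| $k=1$ | exactly $2n$ |
| $k=2$ | at least $2(F_{n+4}-n-3)$ |
| $k\ge3$ | at least $2(1+k+\dots+k^{n-1})$ |

For two criteria the lower bounds are exact: $\kappa(2,k)=2k+2$. For every fixed $n$ they are sharp up to a factor depending only on $n$. The cases $k=0$ and $n=1$ are essentially known. To our knowledge, the other lower bounds and the dimension-free upper bounds are new.

The examples contain a chain of relations $\mu_{j+1}\approx\mu_1\mu_j^k$ between scalarization weights, modelled on the classical example for Łojasiewicz exponents in Kollár [11]. The main point of the construction is that all links of the chain share the same $k$ degenerate directions. The general upper bound adapts the descent in Philippon's criterion for algebraic independence [12].

## 2 Gap Functions and Scalarized Problems

We begin with the two notions that are compared in this paper.

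**Definition 2.1** The *defect* of $T_j$ is $\dim\ker M_j$. It is the least codimension of a subspace along which $T_j$ is strongly monotone. We denote by $\mathcal P(n,k)$ the class of all VVI as above, in all dimensions, with $n$ criteria of defect at most $k$.

**Definition 2.2** A VVI has an *error bound of order* $q>0$ if there is $C>0$ such that
$$
d(x,S)^q\le C\varphi_T(x),\quad\forall x\in K,
$$
that is, if $\varphi_T^{1/q}$ has a global error bound in the sense of [4]. The infimum of the orders valid for all problems in $\mathcal P(n,k)$ is denoted by $\kappa(n,k)$.

Since $K$ is bounded, an error bound of order $q$ implies those of larger orders. Below, $c$ and $C$ are positive constants that may depend on the problem and may change from line to line.

Let $\Delta$ be the unit simplex of $\mathbb R^n$. For $\lambda\in\Delta$, put $T_\lambda=\sum_j\lambda_jT_j$, and define $A_\lambda,b_\lambda,M_\lambda$ in the same way. Set
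$$
g_\lambda(x)=\max_{y\in K}\langle T_\lambda(x),x-y\rangle,\qquad S_\lambda=\{x\in K:g_\lambda(x)=0\}.
$$
The set $S_\lambda$ consists of the solutions of the scalar variational inequality for $T_\lambda$. It is nonempty because $K$ is compact and convex. The minimax theorem gives
$$
\varphi_T(x)=\min_{\lambda\in\Delta}g_\lambda(x),\qquad S=\bigcup_{\lambda\in\Delta}S_\lambda. \tag{1}
$$
In particular, $\varphi_T$ equals Konnov's gap function, denoted by $p_{T_0}$ in [4]. If $V$ is the vertex set of $K$, then
$$
g_\lambda(x)=\langle M_\lambda x,x\rangle+\psi_\lambda(x),\qquad
\psi_\lambda(x)=\max_{y\in V}\big(\langle b_\lambda-A_\lambda^\top y,x\rangle-\langle b_\lambda,y\rangle\big). \tag{2}
$$
Hence $g_\lambda$ is convex.

**Remark 2.1** If $K=[0,1]$ and $T_j(x)=x$ for all $j$, then $d(x,S)=x$ and $\varphi_T(x)=x^2$. Therefore $\kappa(n,k)\ge2$ in all cases. This example also shows that Corollary 4.1 of [4] must be read with $\sqrt{p_{T_0}}$ in place of $p_{T_0}$.

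The next lemma shows that the conditioning of the scalarized problems is governed by polynomials whose degree is at most the defect. Its proof combines the argument of [9] with Hoffman's estimate [13].

**Lemma 2.1** *For each problem in $\mathcal P(n,k)$ there is a finite family $\mathcal F$ of real polynomials of degree at most $k$ on $\Delta$, with $1\in\mathcal F$, such that*
$$
d(x,S_{\lambda'})\le C\left(\frac{\sqrt{g_\lambda(x)}}{\sigma(\lambda')}+\frac{\|\lambda-\lambda'\|}{\sigma(\lambda')^2}\right),\quad\forall x\in K,\ \forall\lambda,\lambda'\in\Delta, \tag{3}
$$
*where $\sigma(\lambda')=\min\{|f(\lambda')|:f\in\mathcal F,\ f(\lambda')\ne0\}$.*

*Proof* Describe $K$ by finitely many linear inequalities. Form the matrix whose rows are their normals, the rows of $\pm M_\lambda$, and the vectors $b_\lambda-A_\lambda^\top y$, $y\in V$. For each $j$, restrict this matrix to $\ker M_j$, using an orthonormal basis. The restriction has at most $k$ columns, and its entries are affine in $\lambda$. Let $\mathcal F$ consist of $1$ and all minors of these restrictions.

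Put $\varepsilon=g_\lambda(x)$, $\delta=\|\lambda-\lambda'\|$ and $\sigma=\sigma(\lambda')\le1$. Choose $j$ with $\lambda'_j\ge1/n$, and set $W=\ker M_j$. Let $\bar x\in S_{\lambda'}$ be nearest to $x$, and put $h=x-\bar x$ and $\beta=\langle M_{\lambda'}h,h\rangle$. Then
$$
\beta\le\langle T_{\lambda'}(x),h\rangle\le\varepsilon+C\delta\|h\|,\qquad
\|M_{\lambda'}h\|+d(h,W)\le C\sqrt\beta .
$$
Consider the following linear system in $v\in W$:
$$
\bar x+v\in K,\qquad M_{\lambda'}v=0,\qquad\psi_{\lambda'}(\bar x+v)\le\psi_{\lambda'}(\bar x). \tag{4}
$$
It is satisfied by $v=0$, and by (2) each solution gives a point $\bar x+v\in S_{\lambda'}$. Moreover,
$$
\psi_{\lambda'}(x)-\psi_{\lambda'}(\bar x)=g_{\lambda'}(x)-\langle M_{\lambda'}h,x+\bar x\rangle\le\varepsilon+C\delta+C\sqrt\beta .
$$
Thus the projection $v_0$ of $h$ onto $W$ violates each inequality of (4) by at most $\gamma=C(\varepsilon+\delta+\sqrt\beta)$.

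Let $v_1$ be the solution of (4) nearest to $v_0$. Then $v_0-v_1=B^\top\nu$ with $\nu\ge0$, where $B$ consists of linearly independent restricted rows that are active at $v_1$. Cramer's rule gives $\|\nu\|\le C\|v_0-v_1\|/\sigma$, while
$$
\|v_0-v_1\|^2=\langle\nu,B(v_0-v_1)\rangle\le C\gamma\|\nu\|.
$$
Hence $\|v_0-v_1\|\le C\gamma/\sigma$. Since $\varepsilon$ is bounded,
$$
\|h\|\le\|h-v_1\|\le\frac C\sigma\big(\sqrt\varepsilon+\delta+\sqrt{\delta\|h\|}\big).
$$
Young's inequality now yields (3). $\square$

## 3 Lower Bounds via Scalarization

In this section, $n\ge2$, $k\ge1$ and $m=n-1$. We replace $\lambda$ by its tail sums $\mu_j=\lambda_{j+1}+\dots+\lambda_n$. This identifies $\Delta$ affinely with
$$
\Lambda=\{\mu\in\mathbb R^m:1\ge\mu_1\ge\dots\ge\mu_m\ge0\},
$$
and we put $\mu_{m+1}=0$. The $k$ degenerate variables are $(t,z)\in B=[0,1]\times[-1,1]^{k-1}$, where $z$ is absent if $k=1$.

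We first reduce the construction of a VVI to that of a convex penalty function.

**Lemma 3.1** *Let*
$$
h_i(\mu,t,z)=\langle\ell_i(\mu),(t,z)\rangle+R_i(\mu)
$$
*be finitely many functions, with $\ell_i$ affine and $R_i$ polynomial, that are nondecreasing in $t$ for $\mu\in\Lambda$. Put $f_\mu=\frac12\sum_i(h_i)_+^2$. Let $s>0$, and assume the following:*

(i) *$\nabla f_\mu(t,z)\ne0$ whenever $\mu\in\Lambda$, $(t,z)\in B$ and $0<\mu_1\le2t$.*

(ii) *For all small $\rho>0$ there is $\mu\in\Lambda$ with $\mu_1=\rho$ such that, as $\rho\to0$, we have $f_\mu(2\rho,0)=O(\rho^{2s})$ and the set $\{z:f_\mu(\rho,z)\le f_\mu(2\rho,0)\}$ shrinks to the origin.*

*Then some problem in $\mathcal P(n,k)$, posed on a box, has no error bound of order less than $2s$.*

*Proof* Let $D\ge1$ bound the degrees of the $R_i$. For each monomial $\mu^\alpha$ with $1\le|\alpha|\le D$, introduce a variable $w_\alpha\in[0,1]$ and fix a factorization $\mu^\alpha=\mu_{j(\alpha)}\mu^{\alpha'}$. Put $w_0=1$. Let $\widehat R_i(w)$ be the affine function obtained from $R_i$ by replacing each $\mu^\alpha$ with $w_\alpha$. Introduce also variables $u_i\in[0,U]$, where $U$ exceeds all $|h_i|$ on $\Lambda\times B$.

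On the resulting box $K$, define $T_\lambda$ by its components:
$$
\begin{aligned}
w_\alpha&:\quad L^{D+1-|\alpha|}\,(w_\alpha-\mu_{j(\alpha)}w_{\alpha'}),\\
u_i&:\quad u_i-\langle\ell_i(\mu),(t,z)\rangle-\widehat R_i(w),\\
(t,z)&:\quad \textstyle\sum_iu_i\ell_i(\mu).
\end{aligned}
$$
This mapping is affine in the point and affine in $\lambda$. It is therefore the scalarization of its $n$ values at the vertices of $\Delta$.

In the quadratic form of its linear part, the terms involving $(t,z)$ cancel. Let $G$ be the linear part of $\widehat R$, and take $L>m$. Each multi-index occurs as $\alpha'$ at most $m$ times. By $2ab\le a^2+b^2$, the form at an increment $(\dot w,\dot u)$ is therefore at least
$$
\tfrac12(L-m)\|\dot w\|^2+\tfrac12\|\dot u\|^2-\tfrac12\|G\dot w\|^2 .
$$
For large $L$, every criterion is thus monotone with defect $k$.

On a box, $g_\lambda$ is a sum of nonnegative terms, one for each coordinate. The terms belonging to $w$ and $u$ all vanish exactly when
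$$
w_\alpha=\mu^\alpha,\qquad u_i=h_i(\mu,t,z)_+ . \tag{5}
$$
In that case the $(t,z)$-component of $T_\lambda$ is $\nabla f_\mu(t,z)$.

Take $\mu$ from (ii), and let $z_\rho$ minimize $f_\mu(\rho,\cdot)$. Since $f_\mu(\rho,0)\le f_\mu(2\rho,0)$, such a point exists, $z_\rho\to0$, and $\nabla_zf_\mu(\rho,z_\rho)=0$. Complete $(\rho,z_\rho)$ to a point $x_\rho\in K$ by (5). Since $f_\mu$ is convex and nondecreasing in $t$,
$$
\varphi_T(x_\rho)\le\rho\,\partial_tf_\mu(\rho,z_\rho)\le f_\mu(2\rho,0)-f_\mu(\rho,z_\rho)=O(\rho^{2s}).
$$

Suppose that a solution, with weights $\mu'$ and degenerate coordinates $(t',z')$, lies within $\rho/3$ of $x_\rho$. By (5), $\mu'_1$ is one of its coordinates. Hence both $\mu'_1$ and $t'$ belong to $[2\rho/3,4\rho/3]$. For small $\rho$ the point $(t',z')$ is interior to $B$, so $\nabla f_{\mu'}(t',z')=0$. This contradicts (i). Consequently $d(x_\rho,S)\ge\rho/3$, and the assertion follows. $\square$

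**Theorem 3.1** *Let $n\ge2$, and let $k=1$ or $k\ge3$. Some problem in $\mathcal P(n,k)$, posed on a box, has no error bound of order less than $2(1+k+\dots+k^{n-1})$.*

*Proof* For $k\ge3$ and $j=1,\dots,m$, define a basis of linear forms on $\mathbb R^{k-1}$ by
$$
y_2^j=z_2-jz_1,\qquad y_1^j=z_1+2y_2^j,\qquad y_i^j=z_i+y_2^j\quad(3\le i\le k-1).
$$
The first vector of its dual basis is $e^j=(1,j,0,\dots,0)$. These bases satisfy
$$
y_i^l(e^j)<0\quad\text{for all }i\text{ and all }l>j. \tag{6}
$$
For $k=1$ no forms are needed. Put
$$
Y_0^j=t,\qquad Y_i^j=y_i^j(z)+2\mu_1\mu_j^i\quad(1\le i<k),\qquad Y_k^j=0 .
$$
We apply Lemma 3.1 to the functions
$$
h_i^j=\mu_jY_{i-1}^j-Y_i^j-\mu_{j+1}(1-t),\qquad1\le j\le m,\quad1\le i\le k.
$$

We first verify (i). Let $j$ be the largest index with $\mu_j>0$. Then $\mu_{j+1}=0$, and
$$
\sum_{i=1}^k\mu_j^{k-i}h_i^j=\mu_j^kt>0 .
$$
Thus some $h_i^j$ is positive. For small $\eta>0$, define $\zeta$ by $y_i^j(\zeta)=-(\eta\mu_j)^i$, so that $\zeta=-\eta\mu_j(e^j+O(\eta))$. Denote differentiation in the direction $(-1,\zeta)$ by a dot. There are three cases.

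- For the index $j$, we have $\dot h_i^j\le-(1-\eta)\eta^{i-1}\mu_j^i<0$.
- For $l<j$, we have $\dot h_i^l\le C\eta\mu_j-\mu_{l+1}<0$, since $\mu_{l+1}\ge\mu_j$.
- For $l>j$, we have $\dot h_k^l=0$, and (6) gives $\dot h_i^l=-y_i^l(\zeta)<0$ for $i<k$.

Hence $\dot f_\mu<0$, which proves (i).

To verify (ii), let $\rho\le1/4$ and take
$$
\mu_1=\rho,\qquad\mu_{j+1}=4\rho\mu_j^k\quad(j<m).
$$
At $(t,z)=(2\rho,0)$ we have $Y_i^j=2\rho\mu_j^i$ for $i<k$. All the $h_i^j$ are then nonpositive, except
$$
\gamma:=h_k^m=2\rho\mu_m^k=c\rho^{1+k+\dots+k^{n-1}}.
$$
Thus $f_\mu(2\rho,0)=\gamma^2/2$.

If $f_\mu(\rho,z)\le\gamma^2/2$, then $h_i^m\le\gamma$ at $(\rho,z)$ for all $i$. Therefore
$$
\mu_m^{-(i-1)}Y_{i-1}^m-\mu_m^{-i}Y_i^m\le2\rho .
$$
Since $Y_0^m=\rho$ and $Y_k^m=0$, summation from both ends gives $|Y_i^m|\le2k\rho$. Hence $z=O(\rho)$, and (ii) holds with $s=1+k+\dots+k^{n-1}$. $\square$

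For $k=2$ the variable $z$ is scalar, and (6) cannot hold for three bases. We then use alternating signs and weaken the later links of the chain.

**Theorem 3.2** *Let $n\ge2$. Some problem in $\mathcal P(n,2)$, posed on a box, has no error bound of order less than $2(F_{n+4}-n-3)$.*

*Proof* Put $\theta_0=\theta_1=1$ and $\theta_{j+1}=\theta_j\theta_{j-1}/8$. Fix $\eta>0$ with $\eta^2<\theta_n$. Define monomials in $\mu_1$ by
$$
P_0=1,\qquad P_1=\mu_1,\qquad P_{j+1}=4\mu_1P_jP_{j-1}/\eta .
$$
Their degrees are $\deg P_j=F_{j+2}-1$. With $\mu_{-1}=\mu_0=1$, set, for $j=1,\dots,m$,
$$
Y^j=(-1)^jz+\tfrac12P_{j+1},\qquad
h_1^j=\mu_jt-\eta\mu_{j-2}Y^j,\qquad
h_2^j=\mu_jY^j-\mu_{j+1}(1-t).
$$

To verify (i) of Lemma 3.1, suppose that $\nabla f_\mu(t,z)=0$ and $0<\mu_1\le2t$. Let $j$ be the largest index with $\mu_j>0$. The equation $\partial_tf_\mu=0$ forces $h_1^l\le0$ for $l\le j$ and $h_2^l\le0$ for $l<j$. Writing $r_l=\mu_l/\mu_{l-1}$, we obtain
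$$
Y^l\ge\frac{\mu_1}{2\eta}\,r_lr_{l-1}\quad(l\le j),\qquad r_{l+1}\ge Y^l\quad(l<j).
$$
By induction, $r_l\ge\theta_lP_l$ for $l\le j$, and so $Y^j\ge\theta_nP_{j+1}>0$.

Only $h_2^j$, $h_1^{j+1}$ and $h_1^{j+2}$ can contribute to $(-1)^j\partial_zf_\mu$, where functions with an index above $m$ are omitted. The first contributes $\mu_j^2Y^j$, and the second contributes a nonnegative amount. The third contributes $-\eta^2\mu_j^2(-Y^{j+2})_+$, where
$$
-Y^{j+2}=\tfrac12P_{j+1}-Y^j-\tfrac12P_{j+3}\le P_{j+1}.
$$
Hence
$$
(-1)^j\partial_zf_\mu\ge\mu_j^2P_{j+1}(\theta_n-\eta^2)>0,
$$
a contradiction.

For (ii), take $\mu_j=P_1(\rho)\cdots P_j(\rho)$, which defines a point of $\Lambda$ for small $\rho$. At $(2\rho,0)$ we have $h_1^j=0$ for all $j$ and $h_2^j\le0$ for $j<m$. The remaining value is
$$
\gamma:=h_2^m=\tfrac12P_1\cdots P_n=c\rho^{F_{n+4}-n-3}.
$$
If $f_\mu(\rho,z)\le\gamma^2/2$, then $h_1^m,h_2^m\le\gamma$ at $(\rho,z)$. It follows that $-P_n/(2\eta)\le Y^m\le P_n/2$, so $z\to0$. Lemma 3.1 applies with $s=F_{n+4}-n-3$. $\square$

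**Remark 3.1** By Lemma 2.1, every fixed scalarization of these examples, and in particular every single criterion, has an error bound of order 2. Theorem 4.2(i) of [4] transfers error bounds from the criteria to their union. The examples show that a transfer to their convex hull, and hence to the VVI, can increase the order exponentially in $n$.

## 4 Error Bounds of Dimension-Free Order

In this section, we show that the examples are optimal for two criteria and for defect one. We then show that, for every fixed $n$, they are optimal up to a constant factor.

**Theorem 4.1** *The following assertions hold:*

(i) *If $n=1$ or $k=0$, every problem in $\mathcal P(n,k)$ has an error bound of order $2$.*

(ii) *Every problem in $\mathcal P(2,k)$ has an error bound of order $2k+2$.*

*Proof* Choose $\lambda$ with $g_\lambda(x)=\varphi_T(x)=:\varepsilon$. In (i), the function $\sigma$ is a positive constant, and (3) applies with $\lambda'=\lambda$.

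In (ii), $\Delta$ is a segment. Let $Z$ be the finite set consisting of its endpoints and the zeros in $\Delta$ of the nonzero members of $\mathcal F$. Put $\delta=d(\lambda,Z)$. Then $\sigma\ge c$ on $Z$, and factorization of the polynomials gives $\sigma(\lambda)\ge c\delta^k$.

If $\delta>\varepsilon^{1/(2k+2)}$, use (3) with $\lambda'=\lambda$. Otherwise, use it with a point $\lambda'\in Z$ nearest to $\lambda$. In both cases $d(x,S)\le C\varepsilon^{1/(2k+2)}$. $\square$

**Theorem 4.2** *Every problem in $\mathcal P(n,1)$ has an error bound of order $2n$.*

*Proof* Let $x\in K\setminus S$ and $\rho=d(x,S)/2$. Choose $\lambda$ with $g_\lambda(x)=\varphi_T(x)=:\varepsilon$, an index $j$ with $\lambda_j\ge1/n$, and a point $\bar x\in S_\lambda$. Then
$$
\|\bar x-x\|\ge2\rho,\qquad\langle M_\lambda(\bar x-x),\bar x-x\rangle\le\varepsilon. \tag{7}
$$
If $M_j$ is positive definite, (7) proves the assertion. Otherwise, let $\ker M_j=\mathbb Re$ with $\|e\|=1$.

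For the direction space $E$ of a face of $K$, write $\Pi_E$ for the orthogonal projection onto $E$. Let $\mathcal L$ be the finite family of affine functions of $\lambda'$ formed by the coordinates of all the vectors $\Pi_EA_{\lambda'}e$ and by the functions $\langle T_{\lambda'}(y),e\rangle$, $y\in V$.

We claim that there is a constant $L$ with the following property. If $\lambda'\in\Delta$ and
$$
\max\{\sqrt\varepsilon,\|\lambda-\lambda'\|\}\le\delta\le\rho/L,
$$
then
$$
0<|\ell(\lambda')|\le L\delta/\rho\quad\text{for some }\ell\in\mathcal L. \tag{8}
$$

Suppose that (8) fails. In deriving a contradiction, we take $L$ large; the constants $c,C$ will not depend on it. Put $e'=(\bar x-x)/\|\bar x-x\|$. By (7), after possibly changing the sign of $e$,
$$
\|e'-e\|\le C\delta/\rho,\qquad0\le\langle A_{\lambda'}e,e\rangle\le C\delta/\rho. \tag{9}
$$
For $s\in[\rho/2,\rho]$, put $x_s=x+se'$. Convexity gives $g_\lambda(x_s)\le\varepsilon$. Testing with $x$ and $\bar x$, we find that $|\langle T_\lambda(x_s),e'\rangle|\le2\varepsilon/\rho$.

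Let $u_s$ solve the variational inequality for $T_{\lambda'}$ on $K\cap(x_s+e^\perp)$. Since $\lambda'_j\ge1/(2n)$, strong monotonicity along $e^\perp$ gives
$$
c\|x_s-u_s\|^2\le\varepsilon+C\delta\|x_s-u_s\|.
$$
Consequently,
$$
\|x_s-u_s\|\le C\delta,\qquad|\langle T_{\lambda'}(u_s),e\rangle|\le C\delta/\rho. \tag{10}
$$
By polyhedrality, $\vartheta_se-T_{\lambda'}(u_s)$ is normal to $K$ at $u_s$ for some $\vartheta_s\in\mathbb R$.

As $K$ has finitely many faces, there are $s,s'$ with $|s-s'|\ge c\rho$ such that $u_s$ and $u_{s'}$ lie in the relative interior of the same face. Let $E$ be its direction space. The vector $e''=(u_s-u_{s'})/(s-s')\in E$ satisfies $\|e''-e\|\le C\delta/\rho\le C/L$. There are only finitely many spaces $E$, so $e\in E$ for large $L$.

It follows that $\Pi_ET_{\lambda'}(u_s)=\vartheta_se$, and likewise for $s'$. Thus $\Pi_EA_{\lambda'}e''\in\mathbb Re$. Together with (9), this gives $\|\Pi_EA_{\lambda'}e\|\le C\delta/\rho$. Since (8) fails, $\Pi_EA_{\lambda'}e=0$. In particular $M_{\lambda'}e=0$, so $A_{\lambda'}^\top e=-A_{\lambda'}e$ is orthogonal to $E$. For a vertex $y$ of the face, we therefore have
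$$
\vartheta_s=\langle T_{\lambda'}(u_s),e\rangle=\langle T_{\lambda'}(y),e\rangle .
$$
By (10) and the failure of (8), this number is zero. Hence $u_s\in S$. But $\|u_s-x\|\le\rho+C\delta<2\rho$, a contradiction. The claim is proved.

Start now with $\Delta_0=\Delta$, $\lambda^0=\lambda$ and $\delta_0=\sqrt\varepsilon$. Let $c_0\le1/L$ be small. As long as $\delta_i\le c_0\rho$, choose $\ell$ by (8) at $\lambda^i$ and put $\Delta_{i+1}=\Delta_i\cap\{\ell=0\}$.

Only finitely many pairs $(\Delta_i,\ell)$ can occur. For small $c_0$, the inequality $|\ell(\lambda^i)|\le Lc_0$ therefore forces $\Delta_{i+1}\ne\emptyset$. By Hoffman's estimate, there is $\lambda^{i+1}\in\Delta_{i+1}$ with
$$
\|\lambda-\lambda^{i+1}\|\le\delta_{i+1}:=C_1\delta_i/\rho,
$$
where $C_1\ge\operatorname{diam}K$ is a constant. The dimension of $\Delta_i$ drops at each step, because $\ell(\lambda^i)\ne0$. Thus $\delta_i>c_0\rho$ for some $i\le n-1$, which gives $\sqrt\varepsilon\ge c\rho^n$. $\square$

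For general $n$ and $k$, we move the weights to a nearby point where each polynomial of $\mathcal F$ either vanishes or is large. Two algebraic lemmas are needed.

Let $\mathbb K$ be the algebraically closed field of convergent complex Puiseux series in $\tau$. Denote the order of a series by $v$, with $v(0)=\infty$. The order of a vector is the least order of its coordinates. The first lemma is a version of the descent in [12] for analytic arcs.

**Lemma 4.1** *Let $\lambda=\lambda(\tau)$ be an arc in $\mathbb C^m$, analytic at $0$. Let $D\ge1$ and $Q>0$. There are $a\in[Q/(8D)^m,Q]$ and $p\in\mathbb K^m$, with $v(p-\lambda)\ge a$, such that every complex polynomial $f$ of degree at most $D$ satisfies*
$$
v(f(\lambda))>a/8\quad\Longrightarrow\quad f(p)=0. \tag{11}
$$

*Proof* Let $E\subset\mathbb C$ be a countable algebraically closed field containing the Taylor coefficients of $\lambda$. Choose linear forms $\xi_1,\dots,\xi_m$ whose coefficients are algebraically independent over $E$.

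Let $X\subset\mathbb C^m$ be irreducible of dimension $r$ and defined over $E$. Then $\pi_r=(\xi_1,\dots,\xi_r)$ is finite on $X$, of degree $\deg X$. Let $\Gamma(X)\subset\mathbb K^m$ be its fibre over $\pi_r(\lambda)$, counted with multiplicities. By finiteness, these $\deg X$ points have nonnegative order. Put
$$
\omega(X)=\sum_{p\in\Gamma(X)}v(p-\lambda)\in[0,\infty].
$$

Suppose that $r\ge1$, and that a polynomial $f$ over $E$ does not vanish identically on $X$. Let $\sum_l\nu_lY_l$ be its divisor on $X$. We claim that
$$
\sum_l\nu_l\deg Y_l\le\deg f\,\deg X,\qquad
\sum_l\nu_l\,\omega(Y_l)=\sum_{p\in\Gamma(X)}v(f(p)). \tag{12}
$$
The first relation is Bézout's inequality. For the second, the pushforward of the divisor of $f$ under $\pi_r$ is the divisor of its norm [14, Proposition 1.4]. Hence this norm is a nonzero constant times $\prod_l\chi_l^{\nu_l}$, where $\chi_l$ is the characteristic polynomial of $\xi_r$ on $Y_l$ over $\mathbb C[\xi_1,\dots,\xi_{r-1}]$. Evaluation at $\pi_r(\lambda)$ gives
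$$
\prod_{p\in\Gamma(X)}f(p)=\mathrm{const}\cdot\prod_l\prod_{p\in\Gamma(Y_l)}\xi_r(\lambda-p)^{\nu_l}.
$$
For $p\in\Gamma(Y_l)$, the coefficients of $p$ are algebraic over the field generated by $E$ and the coefficients of $\xi_1,\dots,\xi_{r-1}$. Therefore $v(\xi_r(\lambda-p))=v(\lambda-p)$, and (12) follows.

We now construct varieties $X$ of codimension $i=0,1,\dots$ satisfying
$$
\deg X\le D^i,\qquad\omega(X)\ge Q(8D)^{-i}\deg X. \tag{13}
$$
For $i=0$, take $X=\mathbb C^m$, for which $\omega(X)=\infty$. Given $X$, choose $p\in\Gamma(X)$ maximizing $v(p-\lambda)$, and put
$$
a=\min\{Q,v(p-\lambda)\}\ge Q(8D)^{-i}.
$$
If (11) holds, we are done. It necessarily holds when $i=m$, since $p$ is then constant and a constant of positive order is zero.

Otherwise, (11) fails for some $f$ with coefficients in $E$, because its premise is a linear condition over $E$. This $f$ does not vanish identically on $X$. For every $p'\in\Gamma(X)$,
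$$
v(f(p'))\ge\tfrac18\min\{v(p'-\lambda),a\}.
$$
Summation gives
$$
\sum_{p'\in\Gamma(X)}v(f(p'))\ge\tfrac18\min\{\omega(X),Q\}\ge\tfrac18Q(8D)^{-i}\deg X .
$$
By (12), some $Y_l$ satisfies (13) with $i+1$ in place of $i$. The construction thus stops after at most $m$ steps. $\square$

The point $p$ need not be real. To replace it with a real point, we use a standard consequence of Nadel's vanishing theorem; see [15, Chap. 9] for multiplier ideals.

**Lemma 4.2** *Let $X\ne\mathbb C^m$ be an irreducible component of the common zero set of polynomials of degree at most $e$. At a general point of $X$, the differentials of the polynomials of degree at most $me$ that vanish on $X$ have rank $\operatorname{codim}X$.*

*Proof* Let $\mathfrak a$ be the ideal sheaf on $\mathbb P^m$ generated by the homogenizations of degree $e$. Let $\theta$ be its log canonical threshold at a general point of $X$. Then $0<\theta\le\operatorname{codim}X\le m$.

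Near such a point, the multiplier ideal $\mathcal J=\mathcal J(\mathfrak a^\theta)$ is the reduced ideal of $X$. Indeed, its zero set there is $X$, and at the threshold its defining conditions on a log resolution require vanishing only to order one.

Nadel's theorem gives $H^i(\mathbb P^m,\mathcal J(l))=0$ for $i>0$ and $l>\theta e-m-1$. Hence $\mathcal J$ is $me$-regular, and $\mathcal J(me)$ is globally generated by Mumford's theorem [15, Sect. 1.8]. Its sections give the required polynomials. $\square$

**Theorem 4.3** *Let $n\ge2$, $k\ge1$ and $m=n-1$. Every problem in $\mathcal P(n,k)$ has an error bound of order $C_nk^{n-1}$, where $C_n=8(8m^{2m+2})^m$.*

*Proof* Put $D=m^{2m+2}k$ and $q=8(8D)^m$. Identify the affine hull of $\Delta$ with $\mathbb R^m$. Suppose that there is no error bound of order $q$.

All sets and functions involved are semialgebraic. By the Nash curve selection lemma [16, Sect. 8.1], there is an analytic semialgebraic arc $(x(\tau),\lambda(\tau))$, lying in $(K\setminus S)\times\Delta$ for small $\tau>0$, such that
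$$
\frac{g_{\lambda(\tau)}(x(\tau))}{d(x(\tau),S)^q}\longrightarrow0 . \tag{14}
$$
The numerator is positive and tends to zero, so it is asymptotic to $c\tau^{2Q}$ for some $Q>0$. From here on, constants may depend on the arc.

Take $a$ and $p$ from Lemma 4.1. For $e\le D$, put
$$
I_e=\{f:\deg f\le e,\ f(p)=0\}=\{f:\deg f\le e,\ v(f(\lambda))>a/8\}.
$$
The second description shows that $I_e$ is spanned by real polynomials. The first shows that $v(f(\lambda))\ge a$ for $f\in I_e$.

Let $r_e$ be the largest dimension of an irreducible component of the zero set of $I_e$ that contains the arc $p$. This integer lies between $0$ and $m$ and does not increase with $e$. Among the degrees $m^{2i}k$, $0\le i\le m+1$, there are therefore consecutive ones, $e$ and $m^2e$, with $r_e=r_{m^2e}=:r$. Choose an $r$-dimensional component $X$ for $I_{m^2e}$ that contains $p$. It is also a component for $I_e$.

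We show that, for small $\tau>0$, there is a real point $\lambda'\in X$ with
$$
\|\lambda'-\lambda(\tau)\|\le\tau^{a/2}. \tag{15}
$$
This is clear if $r=m$. Otherwise, the polynomials of Lemma 4.2 belong to $I_{me}$, and all members of $I_{me}$ vanish on $X$. We can thus choose real polynomials $G=(G_1,\dots,G_{m-r})$ in $I_{me}$ and split the coordinates as $(\alpha,\beta)\in\mathbb C^r\times\mathbb C^{m-r}$ so that $J=\det\partial_\beta G$ does not vanish identically on $X$.

Since $\deg J\le m^2e$ and $J\notin I_{m^2e}$, we have $v(J(\lambda))\le a/8$. Hence
$$
G(\lambda(\tau))=O(\tau^a),\qquad H:=\partial_\beta G(\lambda(\tau))^{-1}=O(\tau^{-a/8}).
$$
Write $\lambda(\tau)=(\alpha_\tau,\beta_\tau)$. For $\|\alpha-\alpha_\tau\|<\tau^{3a/4}$, consider the map $\beta\mapsto\beta-HG(\alpha,\beta)$ on the ball $\|\beta-\beta_\tau\|\le\tau^{a/2}$. Its Lipschitz constant is $O(\tau^{3a/8})$, and it moves the centre by $O(\tau^{5a/8})$. It is therefore a contraction of this ball.

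The zeros of $G$ in the product of the two balls thus form the graph of a holomorphic function of $\alpha$, which is real for real $\alpha$. This connected $r$-dimensional graph contains $p(\tau)$. Since $X$ has pure dimension $r$, passes through $p(\tau)$ and lies in $\{G=0\}$, it contains the whole graph. Taking $\alpha=\alpha_\tau$ proves (15).

Now let $f$ be a member of $\mathcal F$ or a barycentric coordinate of $\Delta$. If $f\in I_k$, then $f(\lambda')=0$. Otherwise $|f(\lambda(\tau))|\ge c\tau^{a/8}$, and (15) shows that $f(\lambda')/f(\lambda(\tau))\to1$. Consequently $\lambda'\in\Delta$ and $\sigma(\lambda')\ge c\tau^{a/8}$ for small $\tau$. Since $a\le Q$, Lemma 2.1 gives
$$
d(x(\tau),S)\le C\big(\tau^{Q-a/8}+\tau^{a/2-a/4}\big)\le C\tau^{a/4}.
$$
As $qa/4\ge2Q$, this contradicts (14). $\square$

**Corollary 4.1** *For monotone affine VVI on polytopes, the following assertions hold:*

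(i) *$\kappa(n,0)=\kappa(1,k)=2$, $\kappa(n,1)=2n$ and $\kappa(2,k)=2k+2$. In these cases the infimum in Definition 2.2 is attained.*

(ii) *For $n\ge2$ and $k\ge3$,*
$$
2(1+k+\dots+k^{n-1})\le\kappa(n,k)\le C_nk^{n-1}.
$$

(iii) *For $n\ge2$,*
$$
2(F_{n+4}-n-3)\le\kappa(n,2)\le C_n2^{n-1}.
$$

*Proof* Combine Remark 2.1, Theorems 3.1 and 3.2, and Theorems 4.1–4.3. For $n=k=2$, note that $2(F_6-5)=6$. $\square$

**Remark 4.1** We have not determined the exact value of $\kappa(n,k)$ when $n\ge3$ and $k\ge2$, and we have not optimized $C_n$. Only the orders are independent of the dimension. The multiplicative constants in the error bounds depend on the data.
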